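# The Exact Worst Case of the Closed-Form Approximation to Ratios of $G$-Wishart Normalizing Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian structure learning with a $G$-Wishart prior needs the ratio of the normalizing constants of two graphs that differ by one edge. Mohammadi, Massam and Letac replaced this ratio by a closed form, and bounded the error when the paths between the endpoints of the edge are disjoint. For the identity scale matrix and every shape $\delta>2$, we find the largest error over all graphs, given the degrees of the endpoints and their number of common neighbours. It is attained by a complete bipartite graph with triangles attached to the edge. We then determine how far the approximation can be improved locally. If degrees away from the edge are unrestricted, a formula that inspects a neighbourhood of any fixed radius can at best reduce the worst error factor to its square root, and an explicit formula of radius one does so. We also give a sharp bound on the error accumulated over a whole graph, averaged over the numberings of its nodes. As a by-product, among regular graphs of a given degree, the normalizing constant per node is largest for the complete graph and, in the triangle-free case, for the complete bipartite graph.

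## 1 Introduction

In a Gaussian graphical model, the missing edges of a graph $G$ mark the zeros of the precision matrix. The conjugate prior for this matrix is the $G$-Wishart distribution (Roverato, 2002), whose normalizing constant $I_G$ is hard to evaluate for general graphs. A search algorithm that adds or deletes an edge $e$ needs the ratio $I_{G^{-e}}/I_G$, where $G^{-e}$ is $G$ without $e$.

Mohammadi, Massam and Letac (2023), hereafter MML, approximate this ratio by a quotient of two gamma functions that depends on the graph only through the number of triangles on $e$. Their formula is the default in the package BDgraph, and van den Boom et al. (2022) use it for informed proposals and delayed acceptance. MML show that it never underestimates the ratio. They bound the overestimate when the paths between the endpoints of $e$ are disjoint, and report that they could not find such a bound in general. In their experiments on general graphs, the median relative error is below $0.10$ for shape $\delta=3$ and below $0.005$ for $\delta=10$.

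Our aim is to find the best guarantee that holds on every graph, both for this formula and for any other local formula. Like MML, we take the identity scale matrix and $\delta>2$ throughout. Table 1 illustrates the answer. For example, with $\delta=3$ and endpoints of degree at most 10, the true ratio can be $0.628$ times the approximation, and it cannot be smaller.

| $\Delta$ | 2 | 3 | 5 | 10 | 20 | 75 |
|---|---|---|---|---|---|---|
| $\delta=3$ | 0.961 | 0.900 | 0.794 | 0.628 | 0.472 | 0.256 |
| $\delta=10$ | 0.995 | 0.985 | 0.955 | 0.874 | 0.746 | 0.464 |

*Table 1: The minimum of the true ratio divided by its approximation, over all graphs and all edges whose endpoints have degree at most $\Delta$. The entries are rounded values of the formula in Corollary 1.*

Section 2 fixes the notation and reviews earlier work. Section 3 gives the comparison of distributions on which the paper rests. Sections 4, 5 and 6 present the three main results. Full proofs are in the Supplementary Materials.

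In Theorem 1, we compute the exact minimum of the ratio for given degrees of the endpoints and a given number of common neighbours. Nothing is assumed about the rest of the graph. Without common neighbours, the minimum is a product of gamma functions, and we identify all graphs that attain it.

In Theorem 2, we consider formulas that may inspect everything within a fixed distance of the edge. We construct two sparse graphs that agree up to that distance, while their ratios lie at, or arbitrarily near, the two ends of the possible range. This gives the minimax error of such formulas when degrees away from the edge are unrestricted.

In Theorem 3, we add up the errors made in building a graph edge by edge. On average over the numberings of the nodes, disjoint unions of complete bipartite graphs are the worst case. Two sharp upper bounds on $I_G$ itself follow from the same argument.

## 2 The $G$-Wishart prior in structure learning

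Let $G=(V,E)$ be an undirected graph with $p$ nodes. Let $P_G$ be the cone of positive definite matrices $K$ with $K_{ij}=0$ whenever $i\ne j$ are not adjacent. Put $\alpha=(\delta-2)/2>0$. The $G$-Wishart distribution with identity scale has density $|K|^{\alpha}e^{-\operatorname{tr}K/2}/I_G$ on $P_G$, where
$$
I_G=\int_{P_G}|K|^{\alpha}e^{-\operatorname{tr}K/2}\,dK .
$$
The integral is over the free entries, namely the diagonal entries and those indexed by edges.

Fix an edge $e=uv$. Let $C$ be the set of common neighbours of $u$ and $v$. Among the nodes other than $u$ and $v$, let $A$ contain those adjacent to $u$ but not $v$, and $B$ those adjacent to $v$ but not $u$. We call these the *private* neighbours. The *type* of $e$ is
$$
(a,b,d)=(|A|,|B|,|C|),
$$
so the endpoints have degrees $a+d+1$ and $b+d+1$. For $k\ge0$ define
$$
\gamma_k=\frac{1}{2\sqrt\pi}\,\frac{\Gamma\left(\frac{\delta+k}{2}\right)}{\Gamma\left(\frac{\delta+k+1}{2}\right)}
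=\frac1{2\pi}\int_{-\infty}^{\infty}(1+t^2)^{-(\delta+k+1)/2}\,dt .
$$
The approximation of MML is $I_{G^{-e}}/I_G\approx\gamma_d$. We write
$$
\rho(G,e)=\frac{I_{G^{-e}}}{I_G},\qquad Q(G,e)=\frac{\rho(G,e)}{\gamma_d}.
$$
The quantity $Q$ is called $I_1/I_2$ by MML. The Bayes factor of $G$ against $G^{-e}$ is $\rho(G,e)$ times a ratio of posterior normalizing constants, so the approximation multiplies it by $1/Q(G,e)$.

We denote complete graphs by $\mathcal K_m$ and complete bipartite graphs by $\mathcal K_{m,n}$.

### 2.1 Existing results on the ratio

**Exact formulas:** Atay-Kayis and Massam (2005) express $I_G$ as an expectation over Cholesky variables. Uhler et al. (2018) give an explicit representation for all graphs. They also evaluate $I_G$ for complete bipartite graphs (their Proposition 2.1) and show that $Q=1$ for decomposable $G$ (their Theorem 2.5). Wong et al. (2024) evaluate further classes of graphs by Fourier analysis. Wong et al. (2025) disprove a conjecture of Roverato by relating it to the approximation of MML.

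**Bounds:** MML prove $Q\le1$, and their Theorem 1 gives a lower bound for disjoint paths. Their Theorem 2 treats general graphs, but it assumes a normal approximation with small variance. We know of no published lower bound on $Q$ that is sharp over all graphs.

**Extremal graphs:** For counts of graph homomorphisms, Sah et al. (2020) show that complete bipartite graphs are extremal among triangle-free graphs, extending Kahn (2001) and Galvin and Tetali (2004). They also show that complete graphs are extremal for positive semidefinite models. Our Corollary 2 has the form of their two inequalities. Their theorems concern integrals of products over edges, whereas the determinant and the cone in $I_G$ couple all entries of $K$.

## 3 The ratio of normalizing constants as a density

Let $K$ be $G$-Wishart and write $K_e=K_{uv}$. For a symmetric matrix $X$, let $|X|_+$ be its determinant if $X$ is positive definite, and $0$ otherwise. An empty matrix has determinant $1$.

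Integrating $|K|_+^\alpha e^{-\operatorname{tr}K/2}/I_G$ over all free entries except $K_e$ gives a density of $K_e$ whose value at $0$ is $\rho(G,e)$. This is the Savage–Dickey identity (Dickey, 1971). The density is continuous by dominated convergence, because $|K|\le\prod_iK_{ii}$ and $K_{ij}^2\le K_{ii}K_{jj}$ on $P_G$. Hence
$$
\rho(G,e)=\lim_{\varepsilon\downarrow0}\frac{P(|K_e|\le\varepsilon)}{2\varepsilon}.\tag{1}
$$
To bound $\rho$ from below, we look for the graph on which $K_e$ is most spread out.

### 3.1 Removing the common neighbours

Put $U=\{u,v\}$ and $W=V\setminus(U\cup C)$. Let $T$ be the principal submatrix of $K$ on $W\cup C$, and set
$$
M=K_{WW},\qquad N=K_{CC}-K_{CW}M^{-1}K_{WC},\qquad Y=K_{WU}=(x,y).
$$
The column $x$ is supported on $A$, and $y$ is supported on $B$. Both $M$ and $N$ are functions of $T$. Define the $d\times2$ and $2\times2$ matrices
$$
Z=N^{-1/2}\left(K_{CU}-K_{CW}M^{-1}Y\right),\qquad S=K_{UU}-Z^\top Z .
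$$

**Lemma 1.** *The entries of $Z$ are independent $N(0,1)$ variables, and $Z$ is independent of $(S,Y,T)$. The density of $(S,Y,T)$ is proportional to*
$$
|S|_+^{\alpha}\;|M-YS^{-1}Y^\top|_+^{\alpha}\;|N|_+^{\alpha+1}\;e^{-(\operatorname{tr}S+\operatorname{tr}T)/2}.\tag{2}
$$
*Moreover, with $\zeta=x^\top M^{-1}y$,*
$$
\mathbb E\,e^{itK_e}=(1+t^2)^{-(\delta+d+1)/2}\;\mathbb E\,e^{it\zeta}.\tag{3}
$$

In (2), the product is read as zero as soon as one factor vanishes. The proof is in Section A. The lemma is a block form of the decomposition in Section 3.1 of MML, and $\zeta$ is their variable $b_1$.

**Remark 1.** Fourier inversion of (3) recovers two facts from MML. First, $Q\le1$. Second, $Q=1$ if no path inside $W$ joins $A$ to $B$, since $M$ is then block diagonal and $\zeta=0$.

### 3.2 Comparison with a beta distribution

Let $R=S_{12}/\sqrt{S_{11}S_{22}}$, so that
$$
K_e=\sqrt{S_{11}S_{22}}\;R+\sum_{l=1}^dZ_{l1}Z_{l2}.\tag{4}
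$$
The next proposition shows that, once the type is fixed, the rest of the graph affects (4) only through a weight that pulls $R$ towards zero.

**Proposition 1.** *The variables $S_{11}$, $S_{22}$ and $R$ are independent, with $S_{11}\sim\chi^2_{\delta+a+1}$ and $S_{22}\sim\chi^2_{\delta+b+1}$. The density of $R$ on $(-1,1)$ is proportional to*
$$
(1-r^2)^{(\delta+a+b-2)/2}\,g(r),
$$
*where $g$ is even and non-increasing on $[0,1)$. In addition:*

1. *If every node of $A$ is adjacent to every node of $B$, and no edge joins $C$ to $W$, then $g$ is constant.*
2. *If $d=0$ and some node of $A$ is not adjacent to some node of $B$, then $g(1/3)>g(1/2)$.*

The proof, in Section B, rescales $x$ and $y$ so that the Schur complement in (2) becomes affine in $r$. The integral over $T$ is then log-concave in $r$. It is also even, because $A$ and $B$ are disjoint and we can change signs on $A$ alone.

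**Remark 2.** If $d=0$, then $-R$ is the partial correlation on $e$. So on any graph, the squared prior partial correlation on an edge in no triangle is stochastically at most a $\mathrm{Beta}\left(\frac12,\frac{\delta+a+b}2\right)$ variable.

## 4 The ratio in the worst case

Let $G_{a,b,d}$ be the graph on $U\cup A\cup B\cup C$ whose edges are $e$, the edges from $u$ to $A\cup C$, the edges from $v$ to $B\cup C$, and all edges between $A$ and $B$. It is $\mathcal K_{a+1,b+1}$ with $d$ triangles attached to $e$. Define
$$
L(a,b,d)=\frac{1}{2\pi\gamma_d}\int_{-\infty}^{\infty}(1+t^2)^{-(\delta+d+1)/2}\;{}_2F_1\!\left(\frac a2,\frac b2;\frac{\delta+a+b+1}{2};-t^2\right)dt .\tag{5}
$$
We can now state the first main result.

**Theorem 1.** *For every $\delta>2$, every graph $G$ and every edge $e$ of type $(a,b,d)$,*
$$
L(a,b,d)\le Q(G,e)\le1 .
$$
*The lower bound is attained by $G_{a,b,d}$. For $d=0$ it equals*
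$$
L(a,b,0)=\frac{\gamma_a\gamma_b}{\gamma_0\gamma_{a+b}},\tag{6}
$$
*and it is attained if and only if every node of $A$ is adjacent to every node of $B$.*

**Proof.** By Proposition 1 and (4), $|K_e|$ is stochastically largest on $G_{a,b,d}$. We apply (1) and compute the density of $K_e$ on that graph. The details are in Section C.

The value (6) can also be read off from the formulas of Uhler et al. (2018). The new point is that no other graph does worse. The next lemma, also proved in Section C, makes the bound easy to use. Write
$$
\lambda(a,b)=-\log L(a,b,0).
$$

**Lemma 2.** *Each of $L(a,b,0)$, $\gamma_{a+d}/\gamma_d$ and $\gamma_{b+d}/\gamma_d$ is a lower bound for $L(a,b,d)$. Furthermore,*
$$
\lambda(a,b)=\int_0^\infty\frac{e^{-\delta t}(1-e^{-at})(1-e^{-bt})}{t\,(1+e^{-t})}\,dt,\tag{7}
$$
*and*
$$
1+\frac{ab}{\delta(\delta+a+b)}\;\le\;L(a,b,0)^{-2}\;\le\;1+\frac{ab}{(\delta-\frac12)(\delta-\frac12+a+b)} .\tag{8}
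$$

**Corollary 1.** *Over all graphs and all edges whose endpoints have degree at most $\Delta$, the minimum of $Q$ is $\gamma_{\Delta-1}^2/(\gamma_0\gamma_{2\Delta-2})$, attained on $\mathcal K_{\Delta,\Delta}$. Over all edges of all graphs with $p\ge2$ nodes, the minimum is attained on $\mathcal K_{\lfloor p/2\rfloor,\lceil p/2\rceil}$.*

Indeed, $Q\ge e^{-\lambda(a,b)}$ by Theorem 1 and Lemma 2. The integrand in (7) increases with $a$ and $b$, and for fixed $a+b$ it is largest when $|a-b|\le1$.

**Remark 3.** Theorem 2 of MML assumes that the variance of a normal approximation to $\zeta$ is small. From (3), (4) and Proposition 1 we obtain the sharp bound
$$
\mathbb E\,\zeta^2\le\frac{(\delta+a+1)(\delta+b+1)}{\delta+a+b+1}-(\delta+1)=\frac{ab}{\delta+a+b+1}.
$$
For fixed $\delta$, the variance of $\zeta$ can therefore grow linearly with the degrees.

### 4.1 Numerical values

**Example 1.** Take $\delta=3$ and five disjoint paths of length three between $u$ and $v$. This is the least favourable configuration in the disjoint-path experiments of MML, and their lower bound evaluates to $0.642$. Theorem 1 gives $L(5,5,0)=0.751$, which remains valid if arbitrary nodes and edges are added away from $u$ and $v$. For long disjoint paths their bound can be the better one, because it uses the path lengths.

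**Example 2.** MML recommend taking $\delta$ above 10. Suppose we want $1-Q\le\varepsilon$ on all graphs of maximum degree $\Delta$, where $0<\varepsilon<1$. Put $\kappa=(2\varepsilon-\varepsilon^2)^{-1/2}-1$. By Corollary 1 and (8), for $\delta>2$,
$$
\delta\ge\kappa(\Delta-1)\ \text{ is necessary, and }\ \delta\ge\kappa(\Delta-1)+\tfrac12\ \text{ is sufficient.}
$$
For an error of 10%, $\kappa\approx1.29$. No fixed shape works for all degrees.

## 5 The ratio and local formulas

One might hope to do much better by counting longer paths near $e$. A *formula of radius $\ell$* is any positive function $\hat\rho(G,e)$ that depends only on $\delta$, on $p$, and on the subgraph induced by the nodes within distance $\ell$ of $\{u,v\}$, with $e$ marked. Its worst error factor on edges of type $(a,b,d)$ is
$$
\operatorname{err}_{a,b,d}(\hat\rho)=\sup_{(G,e)\text{ of type }(a,b,d)}\ \max\left\{\frac{\hat\rho(G,e)}{\rho(G,e)},\ \frac{\rho(G,e)}{\hat\rho(G,e)}\right\}.
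$$
By Theorem 1, the formula of MML has worst error factor $L(a,b,d)^{-1}$.

The graph $G_{a,b,d}$ is easy to recognize locally. We can disguise it, because many paths of length two act like a single edge.

**Lemma 3.** *Let $f=ij$ be an edge of $G$ other than $e$. Form $G_m$ by deleting $f$ and adding $m$ new nodes, each adjacent exactly to $i$ and $j$. Then $\rho(G_m,e)\to\rho(G,e)$ as $m\to\infty$.*

**Theorem 2.** *For every $\delta>2$, every type $(a,b,d)$ and every radius $\ell\ge1$,*
$$
\min_{\hat\rho\text{ of radius }\ell}\operatorname{err}_{a,b,d}(\hat\rho)=L(a,b,d)^{-1/2}.
$$
*The minimum is attained by the radius-one formula*
$$
\hat\rho(G,e)=\gamma_d\sqrt{L(a,b,d)}.\tag{9}
$$
*The same holds if the supremum is restricted to graphs with $|E|<2|V|$.*

**Proof.** Repeated use of Lemma 3 pushes the connections between $A$ and $B$ beyond distance $\ell$ while keeping $Q$ near $L(a,b,d)$. Cutting them out of sight then gives $Q=1$. Section D proves the lemma and gives the construction.

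For $d=0$, formula (9) is $\sqrt{\gamma_0\gamma_a\gamma_b/\gamma_{a+b}}$. If also $a=b=\Delta-1$ and $\delta$ is fixed, then (8) shows that the worst error factor has order $\Delta^{1/2}$ for the formula of MML and order $\Delta^{1/4}$ for the best local formula.

**Remark 4.** The graphs in the construction have average degree below four, but some nodes other than $u$ and $v$ have large degree. Theorem 2 makes no claim for classes in which all degrees are bounded.

## 6 The error accumulated over a graph

Let $\sigma$ be a numbering of the nodes of $G$. Starting from the empty graph, insert the edges $ij$, $i<j$, in increasing order of $j$ and then of $i$. Let $e_s$ be the $s$th edge and $G^{(s)}$ the graph just after its insertion. Multiplying the approximate one-edge Bayes factors overstates the log Bayes factor of $G$ against the empty graph by
$$
\mathcal E(G,\sigma)=-\sum_{s=1}^{|E|}\log Q(G^{(s)},e_s)\ge0 .
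$$
Let $\mathcal E(G)$ be the average of $\mathcal E(G,\sigma)$ over all numberings. If $G$ is triangle-free, every step has $d=0$, and every order of insertion gives the same value:
$$
\mathcal E(G)=\log I_G-p\log I_{\mathcal K_1}+|E|\log\gamma_0 .\tag{10}
$$
Write $n_v$ for the degree of $v$ in $G$.

**Theorem 3.** *For every $\delta>2$ and every graph $G$,*
$$
\mathcal E(G)\le\sum_{uv\in E}\frac{\mathcal E(\mathcal K_{n_u,n_v})}{n_un_v},
\qquad\text{where}\qquad
\mathcal E(\mathcal K_{m,n})=\sum_{a=0}^{m-1}\sum_{b=0}^{n-1}\lambda(a,b).
$$
*Equality holds if and only if every component of $G$ that has an edge is complete bipartite.*

**Proof.** We apply Theorem 1 at each insertion. Under a random numbering, the two counts of private neighbours are dominated by independent uniform variables. This use of a random order follows Radhakrishnan's (1997) proof of Brégman's theorem. See Section E.

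For maximum degree $\Delta$, the largest value of $\mathcal E(G)/|E|$ is therefore $\mathcal E(\mathcal K_{\Delta,\Delta})/\Delta^2$. By (8), this is $\frac12\log\Delta+O(1)$ for fixed $\delta$. The same argument bounds the normalizing constant itself.

**Corollary 2.** *For every $\delta>2$ and every graph $G$,*
$$
I_G\le\prod_{v\in V}I_{\mathcal K_{n_v+1}}^{\,1/(n_v+1)},\tag{11}
$$
*with equality for disjoint unions of complete graphs. If $G$ is triangle-free and has no isolated node, then*
$$
I_G\le\prod_{uv\in E}I_{\mathcal K_{n_u,n_v}}^{\,1/(n_un_v)},\tag{12}
$$
*with equality exactly for disjoint unions of complete bipartite graphs.*

## 7 Conclusion

For the identity scale matrix, three local counts place the ratio of normalizing constants in the interval $[\gamma_dL(a,b,d),\gamma_d]$, and neither end can be moved. A search algorithm can therefore report a guaranteed error with each use of the approximation of MML. For a fixed guarantee, the shape must grow linearly with the maximum degree.

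When degrees away from the edge are unrestricted, the geometric midpoint of this interval is minimax among formulas of any fixed radius. This is a worst-case statement. On an edge where $Q$ is close to one, the original formula can be more accurate than (9).

We have not treated non-identity scale matrices, and we have not classified all graphs attaining the lower bound when $d>0$.

## SUPPLEMENTARY MATERIALS

## A Proof of Lemma 1

Take the Schur complement of $M$ in $K$, and then that of $N$. This shows that $K$ is positive definite exactly when $M$, $N$ and $S'=S-Y^\top M^{-1}Y$ are, and that
$$
|K|=|M|\,|N|\,|S'|.
$$
Also $\operatorname{tr}K=\operatorname{tr}T+\operatorname{tr}S+\operatorname{tr}Z^\top Z$.

All entries of $K_{CU}$ and $K_{UU}$ are free. For fixed $(Y,T)$, the map $(Z,S)\mapsto(K_{CU},K_{UU})$ is a bijection with Jacobian $|N|$. Hence the density of $(Z,S,Y,T)$ is proportional to
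$$
e^{-\operatorname{tr}Z^\top Z/2}\;|M|_+^\alpha\,|S'|_+^\alpha\,|N|_+^{\alpha+1}\,e^{-(\operatorname{tr}S+\operatorname{tr}T)/2}.\tag{13}
$$
This proves the claims about $Z$. The two Schur complements of the block matrix $\begin{pmatrix}M&Y\\Y^\top&S\end{pmatrix}$ give
$$
|M|_+|S'|_+=|S|_+|M-YS^{-1}Y^\top|_+,
$$
which yields (2).

Now use $S'$ in place of $S$ as a variable in (13). Since $\operatorname{tr}S=\operatorname{tr}S'+\operatorname{tr}Y^\top M^{-1}Y$, the matrix $S'$ is a $2\times2$ Wishart matrix with $\delta+1$ degrees of freedom, independent of $(Z,Y,T)$. So $S'+Z^\top Z$ is Wishart with $\delta+d+1$ degrees of freedom and is independent of $\zeta$. Its off-diagonal entry is $K_e-\zeta$, and has characteristic function $(1+t^2)^{-(\delta+d+1)/2}$. This proves (3). ∎

## B Proof of Proposition 1

We use the following theorem of Prékopa (1973): if $F\ge0$ is log-concave on $\mathbb R^m\times\mathbb R^n$, then $z\mapsto\int F(z,w)\,dw$ is log-concave.

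### B.1 A change of variables

In (2), substitute
$$
S_{11}=s_1,\quad S_{22}=s_2,\quad S_{12}=r\sqrt{s_1s_2},\quad x=\sqrt{s_1(1-r^2)}\,\xi,\quad y=\sqrt{s_2(1-r^2)}\,\eta .
$$
Here $s_1,s_2>0$ and $|r|<1$. The vector $\xi$ is supported on $A$, and $\eta$ on $B$. The Jacobian is
$$
s_1^{(a+1)/2}s_2^{(b+1)/2}(1-r^2)^{(a+b)/2}.
$$
We have $|S|=s_1s_2(1-r^2)$ and
$$
YS^{-1}Y^\top=H_r:=\xi\xi^\top+\eta\eta^\top-r(\xi\eta^\top+\eta\xi^\top).
$$
The density in the new variables is thus proportional to
$$
s_1^{(\delta+a-1)/2}e^{-s_1/2}\cdot s_2^{(\delta+b-1)/2}e^{-s_2/2}\cdot(1-r^2)^{(\delta+a+b-2)/2}F_{\xi,\eta}(r,T),
$$
where
$$
F_{\xi,\eta}(r,T)=|M-H_r|_+^\alpha\,|N|_+^{\alpha+1}\,e^{-\operatorname{tr}T/2}.
$$
Since $H_r$ is positive semidefinite, the first factor vanishes unless $M$ is positive definite. This proves the independence and the two chi-square laws. It also gives the stated density of $R$, with
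$$
g(r)=\iint\Phi_{\xi,\eta}(r)\,d\xi\,d\eta,\qquad\Phi_{\xi,\eta}(r)=\int F_{\xi,\eta}(r,T)\,dT .
$$

### B.2 Monotonicity of $g$

Fix $\xi$ and $\eta$. We first check that $F_{\xi,\eta}$, extended by zero to $|r|\ge1$, is log-concave in $(r,T)$.

The matrix $M-H_r$ is affine in $(r,T)$, so the first factor is log-concave. On the convex set where $M$ is positive definite,
$$
z^\top Nz=\min_{w\in\mathbb R^W}\begin{pmatrix}w\\z\end{pmatrix}^{\!\top}T\begin{pmatrix}w\\z\end{pmatrix}\qquad(z\in\mathbb R^C)
$$
is a minimum of linear functions of $T$. Thus $T\mapsto N$ is concave for the positive semidefinite order. As $\log\det$ is concave and increasing, $|N|_+$ is log-concave in $T$. The last factor is log-linear. By Prékopa's theorem, $\Phi_{\xi,\eta}$ is log-concave.

Next let $J$ be the diagonal matrix with entries $-1$ on $A$ and $+1$ elsewhere. The map $T\mapsto JTJ$ preserves the zero pattern, Lebesgue measure, the trace and $N$. Since $A$ and $B$ are disjoint, $J\xi=-\xi$ and $J\eta=\eta$. Hence $JH_rJ=H_{-r}$, and
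$$
F_{\xi,\eta}(r,JTJ)=F_{\xi,\eta}(-r,T).
$$
So $\Phi_{\xi,\eta}$ is even. An even log-concave function is non-increasing on $[0,1)$. Integration over $(\xi,\eta)$ preserves both evenness and monotonicity. Since the density of $R$ is integrable, $g(r)$ is finite for $r\ne0$.

### B.3 The two additional claims

For claim 1, we have $K_{CW}=0$, so $N=K_{CC}$ does not involve $M$. The matrix $H_r-H_0$ is supported on the entries between $A$ and $B$, which are all free and off the diagonal. Translating these entries of $M$ shows that $\Phi_{\xi,\eta}(r)=\Phi_{\xi,\eta}(0)$.

For claim 2, we have $T=M$. Let $i\in A$ and $j\in B$ be non-adjacent. Fix the diagonal $D$ of $M$ as well as $\xi$ and $\eta$, and let $\Phi_{\xi,\eta,D}(r)$ be the integral of $F_{\xi,\eta}$ over the free off-diagonal entries. The argument of Section B.2 shows that this function is also non-increasing on $[0,1)$.

Put $\tilde\xi=D^{-1/2}\xi$ and $\tilde\eta=D^{-1/2}\eta$. Consider the non-empty open set of $(\xi,\eta,D)$ on which
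$$
\tfrac23<\tilde\xi_i^2\le\|\tilde\xi\|^2<\tfrac34,\qquad \tfrac23<\tilde\eta_j^2\le\|\tilde\eta\|^2<\tfrac34 .
$$
The vectors $\tilde\xi$ and $\tilde\eta$ are orthogonal, so on this set
$$
D^{-1/2}H_{1/3}D^{-1/2}\preceq\tfrac43\left(\tilde\xi\tilde\xi^\top+\tilde\eta\tilde\eta^\top\right)\prec\mathbb I .
$$
Thus $M-H_{1/3}$ is positive definite for $M$ near $D$, and $\Phi_{\xi,\eta,D}(1/3)>0$.

On the other hand, $M_{ij}=0$. The principal minor of $M-H_{1/2}$ on $\{i,j\}$ is therefore
$$
D_{ii}D_{jj}\left\{(1-\tilde\xi_i^2)(1-\tilde\eta_j^2)-\tfrac14\tilde\xi_i^2\tilde\eta_j^2\right\}<D_{ii}D_{jj}\left(\tfrac19-\tfrac19\right)=0 .
$$
So $\Phi_{\xi,\eta,D}(1/2)=0$ on the same set. Integrating over all $(\xi,\eta,D)$ gives $g(1/3)>g(1/2)$. ∎

## C Proofs of Theorem 1 and Lemma 2

### C.1 The extremal graph

The upper bound is Remark 1. For the lower bound, let $R^*$ have density proportional to $(1-r^2)^{(\delta+a+b-2)/2}$, independently of $(S_{11},S_{22},Z)$. Let $K^*$ be the right side of (4) with $R^*$ in place of $R$. By claim 1 of Proposition 1, $K^*$ has the law of $K_e$ on $G_{a,b,d}$.

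The likelihood ratio of $|R|$ to $|R^*|$ is proportional to $g$, which is non-increasing. So $|R|$ is stochastically at most $|R^*|$. The sum $\sum_lZ_{l1}Z_{l2}$ is a scale mixture of centred normal variables, or is zero if $d=0$. Hence
$$
z\mapsto P\Big(\Big|z+\sum_lZ_{l1}Z_{l2}\Big|\le\varepsilon\Big)
$$
is a non-increasing function of $|z|$. Conditioning on $(S_{11},S_{22})$ now gives
$$
P(|K_e|\le\varepsilon)\ge P(|K^*|\le\varepsilon)\qquad\text{for all }\varepsilon>0 .
$$
By (1), $\rho(G,e)\ge\rho(G_{a,b,d},e)$.

### C.2 The extremal value

Put $X=\sqrt{S_{11}S_{22}}\,R^*$ and $c=(\delta+a+b+1)/2$. With $(z)_k$ the rising factorial,
$$
\mathbb E X^{2k}=4^k\Big(\frac{\delta+a+1}2\Big)_k\Big(\frac{\delta+b+1}2\Big)_k\frac{(1/2)_k}{(c)_k}.
$$
Since $(2k)!=4^kk!\,(1/2)_k$, summing the moment series gives, for $|t|<1$,
$$
\mathbb E\,e^{itX}={}_2F_1\Big(\frac{\delta+a+1}2,\frac{\delta+b+1}2;c;-t^2\Big)=(1+t^2)^{-(\delta+1)/2}\,\varphi(t),
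$$
where $\varphi(t)={}_2F_1(a/2,b/2;c;-t^2)$. The second equality is Euler's transformation
$$
{}_2F_1(a',b';c;z)=(1-z)^{c-a'-b'}\,{}_2F_1(c-a',c-b';c;z).
$$
Because $|X|\le(S_{11}+S_{22})/2$, the variable $X$ has an exponential moment. Its characteristic function is therefore real analytic, and the identity holds for all real $t$.

If $ab=0$, then $\varphi=1$. Otherwise Euler's integral gives
$$
\varphi(t)=\mathbb E\,(1+t^2\beta)^{-a/2},\qquad\beta\sim\mathrm{Beta}\Big(\frac b2,\frac{\delta+a+1}2\Big).\tag{14}
$$
The characteristic function of $K^*$ is thus $(1+t^2)^{-(\delta+d+1)/2}\varphi(t)$, which is integrable. Fourier inversion at zero and (5) give $\rho(G_{a,b,d},e)=\gamma_dL(a,b,d)$.

### C.3 The case $d=0$

Here $K_e=\sqrt{S_{11}S_{22}}\,R$, and the density $f_R$ of $R$ is non-increasing in $|r|$. We have $\mathbb ES_{11}^{-1/2}=\sqrt{2\pi}\,\gamma_a$ and $\mathbb ES_{22}^{-1/2}=\sqrt{2\pi}\,\gamma_b$. By (1) and monotone convergence,
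$$
\rho(G,e)=2\pi\gamma_a\gamma_b\,f_R(0+)
=\frac{2\pi\gamma_a\gamma_b\;g(0+)}{\int_{-1}^1(1-r^2)^{(\delta+a+b-2)/2}g(r)\,dr}.
$$
Moreover,
$$
\int_{-1}^1(1-r^2)^{(\delta+a+b-2)/2}\,dr=2\pi\gamma_{a+b}.
$$
So $\rho(G,e)$ equals $\gamma_a\gamma_b/\gamma_{a+b}$ if $g$ is constant, and is strictly larger if $g(1/3)>g(1/2)$. Claims 1 and 2 of Proposition 1 now give (6) and the equality condition. This proves Theorem 1. ∎

### C.4 Proof of Lemma 2

By (14), $\varphi$ is non-increasing in $|t|$. The number $L(a,b,d)$ is the mean of $\varphi$ under the density proportional to $(1+t^2)^{-(\delta+d+1)/2}$. Under this density, $|t|$ decreases stochastically as $d$ grows. Hence $L(a,b,d)\ge L(a,b,0)$.

Also $\varphi(t)\ge(1+t^2)^{-a/2}$, which gives $L(a,b,d)\ge\gamma_{a+d}/\gamma_d$. The third bound follows by symmetry.

The integral representation of the digamma function gives
$$
-\frac{\partial}{\partial k}\log\gamma_k=\int_0^\infty\frac{e^{-(\delta+k)t}}{1+e^{-t}}\,dt,
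\qquad\text{so}\qquad
\log\frac{\gamma_0}{\gamma_k}=\int_0^\infty\frac{e^{-\delta t}(1-e^{-kt})}{t\,(1+e^{-t})}\,dt .
$$
Together with (6), this yields (7). Finally, (8) follows from the inequalities $\frac12\le(1+e^{-t})^{-1}\le\frac12e^{t/2}$ and Frullani's formula
$$
\int_0^\infty e^{-st}(1-e^{-at})(1-e^{-bt})\frac{dt}t=\log\Big(1+\frac{ab}{s(s+a+b)}\Big),
$$
applied with $s=\delta$ and $s=\delta-\frac12$. ∎

## D Proofs of Lemma 3 and Theorem 2

### D.1 Proof of Lemma 3

Let $K\in P_{G_m}$. For each new node $l$, put $z_l=(K_{li},K_{lj})^\top/\sqrt{K_{ll}}$. The Schur complement $K'$ on the old nodes is obtained by subtracting $\sum_lz_lz_l^\top$ from the block on $\{i,j\}$. Therefore
$$
K'_{ij}=-\sum_lz_{l1}z_{l2},\qquad|K|=|K'|\prod_lK_{ll},\qquad\operatorname{tr}K=\operatorname{tr}K'+\sum_l\left(K_{ll}+\|z_l\|^2\right).
$$
The other entries of $K'$ that are free for $G$ are translates of the corresponding entries of $K$. The remaining entries are zero. Integrating out the $K_{ll}$ and the $z_l$ gives
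$$
I_{G_m}=c_m\,I_G\;\mathbb E_G\,h_m(K_{ij}).
$$
Here $\mathbb E_G$ is expectation under the $G$-Wishart law, $h_m$ is the density of $\sum_{l\le m}z_{l1}z_{l2}$ for independent standard normal variables, and
$$
c_m=\Big(2\pi\int_0^\infty s^{\alpha+1}e^{-s/2}\,ds\Big)^m
$$
does not depend on $G$.

The density $h_m$ is a centred normal mixture with variance $\chi^2_m$. So for $m\ge2$,
$$
\frac{h_m(z)}{h_m(0)}=\mathbb E\exp\Big(-\frac{z^2}{2\chi^2_{m-1}}\Big).
$$
This lies in $[0,1]$ and tends to $1$ for each $z$. By dominated convergence, $I_{G_m}/(c_mh_m(0))\to I_G$. The same holds with $G^{-e}$ in place of $G$, and dividing the two limits proves the lemma. ∎

### D.2 Proof of Theorem 2

Write $L=L(a,b,d)$. By Theorem 1, formula (9) has error factor at most $L^{-1/2}$. It remains to show that no formula of radius $\ell$ does better. This is trivial if $ab=0$, so assume $a,b\ge1$.

Fix $\varepsilon>0$ and an integer $k\ge1$ with $2^{k-1}\ge\ell$. Start from $G_{a,b,d}$ and perform $k$ rounds of replacements, as in the standard diamond-graph construction. In the first round, apply the operation of Lemma 3 in turn to each edge between $A$ and $B$. In each later round, apply it in turn to each edge created in the previous round.

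Each round consists of finitely many replacements. At the $s$th replacement overall, take $m$ so large that $Q$ changes by less than $2^{-s}\varepsilon$. The type of $e$ never changes, and the final graph $G'$ satisfies
$$
Q(G',e)\le L+\varepsilon .
$$

The nodes created in the first round are at distance $2^{k-1}+1>\ell$ from $\{u,v\}$ in $G'$. Every path from $A$ to $B$ that avoids $u$ and $v$ passes through one of them. Delete all edges at these nodes and call the result $G''$. By Remark 1, $Q(G'',e)=1$.

The graphs $G'$ and $G''$ have the same nodes and the same neighbourhood of radius $\ell$ around $e$. A formula of radius $\ell$ therefore gives them a common value $\hat\rho$, and
$$
\operatorname{err}_{a,b,d}(\hat\rho)^2\ge\frac{\hat\rho}{\rho(G',e)}\cdot\frac{\rho(G'',e)}{\hat\rho}\ge\frac1{L+\varepsilon}.
$$
Letting $\varepsilon\downarrow0$ gives the lower bound.

Finally, $G'$ has $1+a+b+2d$ edges that meet $\{u,v\}$, and two further edges for each node created in the last round. Since there are $2+a+b+d$ original nodes, both $G'$ and $G''$ satisfy $|E|<2|V|$. ∎

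## E Proofs of Theorem 3 and Corollary 2

### E.1 The inequality in Theorem 3

Number the nodes according to independent uniform variables $\tau_w\in(0,1)$. Fix an edge $uv$ of $G$. Another edge $uw$ is inserted before $uv$ exactly when $\tau_w<\tau_v$. Another edge $vw$ is inserted before it exactly when $\tau_w<\tau_u$.

Let $(a,b,d)$ be the type of $uv$ at its insertion. By Theorem 1 and Lemma 2, this step contributes at most $\lambda(a,b)$ to $\mathcal E(G,\sigma)$.

Condition on $(\tau_u,\tau_v)$ and suppose that $\tau_u<\tau_v$. If $w$ is adjacent to both endpoints in $G$ and $vw$ is already present, then so is $uw$. Consequently:

- $b$ is the number of private neighbours $w$ of $v$ in $G$ with $\tau_w<\tau_u$;
- $a$ is at most the number of neighbours $w\ne v$ of $u$ in $G$ with $\tau_w<\tau_v$.

These two counts involve disjoint sets of nodes. So $(a,b)$ is dominated by a pair of conditionally independent variables
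$$
a^*\sim\mathrm{Bin}(n_u-1,\tau_v),\qquad b^*\sim\mathrm{Bin}(n_v-1,\tau_u).
$$
By symmetry, the same holds when $\tau_v<\tau_u$.

A binomial variable with a uniform success probability is uniform. Unconditionally, $a^*$ and $b^*$ are therefore independent and uniform on $\{0,\dots,n_u-1\}$ and $\{0,\dots,n_v-1\}$. By (7), $\lambda$ is non-decreasing in both arguments. Summing over the edges gives
$$
\mathcal E(G)\le\sum_{uv\in E}\frac1{n_un_v}\sum_{a=0}^{n_u-1}\sum_{b=0}^{n_v-1}\lambda(a,b).\tag{15}
$$

Suppose the component of $uv$ is complete bipartite. Then $(a,b)$ has exactly the law of $(a^*,b^*)$. If $uw$ and $vw'$ precede $uv$, then $\tau_w<\tau_v$ and $\tau_{w'}<\tau_u$, so the edge $ww'$ also precedes $uv$. By the equality condition in Theorem 1, the step contributes exactly $\lambda(a,b)$.

Thus (15) is an equality for disjoint unions of complete bipartite graphs. This gives the formula for $\mathcal E(\mathcal K_{m,n})$, and (15) becomes the inequality of Theorem 3.

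### E.2 The case of equality

Suppose that equality holds in (15). Then it holds for the expected contribution of each edge.

If $uv$ lies in a triangle, then on $\{\tau_u<\tau_v\}$ the variable $b$ is binomial with fewer trials than $b^*$. Also $a^*\ge1$ with positive probability. By (7), $\lambda(a^*,\cdot)$ is strictly increasing when $a^*\ge1$, so the inequality for this edge is strict. Hence $G$ is triangle-free.

Now consider a numbering in which $u$ and $v$ come last, so that $uv$ is the last edge inserted. The equality condition in Theorem 1 shows that every neighbour of $u$ is adjacent to every neighbour of $v$. The two neighbourhoods therefore induce a complete bipartite graph.

This graph is a whole component. Indeed, let $w\ne u$ be a neighbour of $v$, and let $z\ne v$ be a neighbour of $w$. The same condition for the edge $vw$ shows that $z$ is adjacent to $u$. The argument for neighbours of $u$ is symmetric. This proves Theorem 3. ∎

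### E.3 Proof of Corollary 2

For (12), insert (10) into both sides of Theorem 3. The terms in $\log\gamma_0$ cancel. So do the terms in $\log I_{\mathcal K_1}$, because in a graph without isolated nodes
$$
\sum_{uv\in E}\frac{n_u+n_v}{n_un_v}=p .
$$
The equality condition carries over.

For (11), fix a numbering and let $\nu_v$ be the number of neighbours of $v$ that precede it. The edges from $v$ to these neighbours are inserted when $v$ has $j=0,\dots,\nu_v-1$ neighbours. At such a step $j=b+d$, so $\rho\ge\gamma_j$ by Theorem 1 and Lemma 2. Hence
$$
\log I_G\le\sum_{v\in V}\omega(\nu_v),\qquad\omega(\nu)=\log I_{\mathcal K_1}-\sum_{j=0}^{\nu-1}\log\gamma_j .
$$

In a complete graph, the later endpoint never has a private neighbour at the time of insertion. Every step is then an equality by Remark 1, so
$$
\log I_{\mathcal K_{n+1}}=\sum_{\nu=0}^n\omega(\nu).
$$
Under a random numbering of $G$, the count $\nu_v$ is uniform on $\{0,\dots,n_v\}$. Taking expectations gives (11). Since $I_G$ is multiplicative over components, equality holds for disjoint unions of complete graphs. ∎
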